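# Multiobjective Optimization with Local Constraints: Multiplier Rules Outside Finitely Many Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guignard's constraint qualification yields multipliers for one objective function, but not for several. We locate this gap when the unknown is a function subject to local constraints, such as pointwise or differential inclusions. At a local weak Pareto point of a problem with $N$ smooth objectives and additional scalar constraints in total, there is one nonzero multiplier for which no feasible variation of small support is a descent direction of the Lagrangian, except near at most $N-1$ points. No convexity or constraint qualification is needed, and the bound is sharp.

In the Sobolev spaces $W^{s,p}_0$ on a bounded open subset of $\mathbb R^d$, with integer $s$ and $1<p<\infty$, the exceptional points can be removed if $sp\le d$ and the variations can be multiplied by cutoff functions. A Guignard-type condition on such variations then suffices for any finite number of objectives, and a Lyapunov convexity theorem holds. For $s=1$ and $p>d$, the set of functions with values in a closed cone has a gap at the origin for $r$ objectives exactly when the cone has one. We apply the results to complementarity, switching and cardinality constraints, and to variational inequalities.

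**Keywords** Multiobjective optimization · Constraint qualifications · Multiobjective normal cone · Sobolev spaces · Lyapunov's convexity theorem · Complementarity constraints

**Mathematics Subject Classification** 90C29 · 90C46 · 49K27

## 1 Introduction

A multiobjective optimization problem (MOP) asks for the best trade-offs among several criteria [1]. Its Karush–Kuhn–Tucker (KKT) conditions say that some weighted sum of the criteria is stationary. With one criterion, Guignard's constraint qualification (CQ) is the weakest one that makes these conditions necessary [2]. With two criteria it is not enough, even for the constraint $x_1x_2=0$. This phenomenon is known as the gap between scalar and multiobjective optimization [3,4].

Haeser and Ramos [5] introduced a multiobjective normal cone and used it to identify the weakest CQ for $r$ objectives. Stein and Volk [6] extended the construction to other solution concepts. The cone is computed in [5] under the error bound property, a case in which there is no gap, and problems with complementarity constraints are proposed there for further study. It remains to understand, for constraints with a nonconvex tangent cone, when the gap occurs and how large it is.

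Many such constraints act on functions. Examples are complementarity conditions on controls in a Sobolev space [7] and variational inequalities [8]. The usual derivations of strong stationarity [8,9] rest on surjectivity or density assumptions, which additional objectives or constraints destroy. The limiting normal cone can be too large to help [10]. In Lebesgue spaces one can convexify by Lyapunov's theorem [11]. In Sobolev spaces this theorem does not apply, because derivatives of objectives are distributions rather than measures. Moreover, closed pointwise constraints are preserved by weakly convergent sequences.

The closest results known to us concern particular equations. Christof and Müller [12] prove multiobjective strong stationarity for a nonsmooth semilinear equation. Neitzel and Wachsmuth [13] treat the obstacle problem with one objective and state constraints.

In this work, we assume only that the constraints are *local*: two feasible changes with disjoint supports can be made simultaneously. Our main result, Theorem 3.1, shows that with $N$ objectives and additional scalar constraints in total, a multiplier rule holds locally everywhere outside a set of at most $N-1$ points. It is the first of three steps, the other two being as follows.

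- When points are negligible, as in $W_0^{s,p}$ with $sp\le d$, the rule holds for all tangent directions that can be localized by cutoff functions. If these directions determine the regular normal cone, there is no gap for any $r$ (Theorem 4.1). This also yields a version of Lyapunov's theorem for distributions (Theorem 4.2).
- In $W_0^{1,p}$ with $p>d$, a conic pointwise constraint has a gap at the origin for exactly the same values of $r$ as the underlying finite-dimensional cone (Theorem 4.3).

Several ideas come from elsewhere. For functions on a finite set, the bound $N-1$ is of the type given by the Shapley–Folkman lemma [14] and the colorful Carathéodory and Helly theorems [15,16]. Our selection lemma uses induction over skeleta, as in [17], and complexes of disjoint sets, as in [18]. The additional ingredient is a separation of scales, which allows supports to overlap arbitrarily in a continuum. The use of Brouwer's theorem in multiplier rules is classical [19].

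Section 2 fixes the setting. Section 3 proves the multiplier rule. Section 4 derives its consequences for CQs and for complementarity problems, and Sect. 5 concludes.

## 2 Preliminaries and Basic Assumptions

We write $a^+:=\max\{0,a\}$, $a^-:=(-a)^+$, and $\Delta_r$ for the unit simplex of $\mathbb R^r$. Cones contain the origin and need not be convex. The polar of a cone $R$ is $R^\circ$, the tangent cone to $\Omega$ at $\bar x$ is $T(\bar x,\Omega)$, and $\Pi_C$ is the Euclidean projection onto a closed convex set $C$. A *cutoff* is a $C^\infty$ function $\mathbb R^d\to[0,1]$.

A *function space* is a Banach space $X$ that is a module over $C^\infty(\mathbb R^d)$ with two properties: each map $x\mapsto\phi x$ is bounded, and there is a compact set $M\subset\mathbb R^d$ such that $\phi x=0$ whenever $\phi$ vanishes near $M$. The *support* of $x$ is the compact set of points $\omega$ such that $\phi x\ne0$ whenever $\phi(\omega)\neq0$. As usual, $\phi x=0$ if $\phi$ vanishes near $\operatorname{supp}x$, and $\operatorname{supp}(\phi x)\subset\operatorname{supp}\phi\cap\operatorname{supp}x$.

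Finite products and duals of function spaces are function spaces. Our main example is $W_0^{s,p}(D;\mathbb R^n)$. Throughout, $D\subset\mathbb R^d$ is nonempty, bounded and open, $s\ge0$ is an integer, and $1<p<\infty$.

Given a subset $\Omega$ of a Banach space $X$, we consider the MOP

$$
\begin{aligned}
\text{minimize}\quad & f(x):=(f_1(x),\dots,f_r(x)),\\
\text{subject to}\quad & h_i(x)=0,\ i=1,\dots,m;\quad g_j(x)\le0,\ j=1,\dots,q;\quad x\in\Omega.
\end{aligned}\tag{1}
$$

A feasible point $\bar x$ is a *local weak Pareto point* if no feasible $x$ near $\bar x$ satisfies $f_\ell(x)<f_\ell(\bar x)$ for all $\ell$. We discard inactive inequalities, so that $g(\bar x)=0$, and set

$$
N:=r+m+q,\qquad F:=(f-f(\bar x),h,g),
$$
$$
P:=\mathbb R^r_+\times\mathbb R^m\times\mathbb R^q_+,\qquad
\Theta:=\{\eta=(\theta,\lambda,\mu)\in P:\|\eta\|_1=1\}.
$$

We assume that $F$ is continuous on $\Omega$ near $\bar x$, and that there is a bounded linear map $F':X\to\mathbb R^N$ with
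$$
F(x)=F'(x-\bar x)+o(\|x-\bar x\|),\qquad x\in\Omega.
$$
Continuously differentiable data satisfy these assumptions.

Following [5], the *regular $r$-multiobjective normal cone* is

$$
\widehat N(\bar x,\Omega;r):=\Big\{V=(v_\ell)_{\ell=1}^r\in(X^*)^r:\ \limsup_{x\to\bar x,\ x\in\Omega}\ \min_\ell\frac{\langle v_\ell,x-\bar x\rangle}{\|x-\bar x\|}\le0\Big\}.
$$

For $r=1$ it is the regular normal cone $\widehat N(\bar x,\Omega)$. We put $V\theta:=\sum_\ell\theta_\ell v_\ell$.

**Definition 2.1** The set $\Omega$ is *$r$-scalarizable* at $\bar x$ if
$$
\widehat N(\bar x,\Omega;r)=\{V:\ V\theta\in\widehat N(\bar x,\Omega)\text{ for some }\theta\in\Delta_r\}.\tag{2}
$$

The inclusion $\supset$ always holds. For a finite-dimensional smooth constraint system, [5, Theorems 3.1 and 4.1, Proposition 4.1] show that the weakest CQ for $r$ objectives is Guignard's CQ together with (2). Thus, the gap is the failure of (2). For cones, (2) is a statement about convex projections; see [20] for the geometry of such sets.

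**Lemma 2.1** *A cone $R\subset X$ is $r$-scalarizable at $0$ if and only if $\overline{A(R)}$ is convex for every bounded linear map $A:X\to\mathbb R^r$.*

*Proof* The components of $A$ form an element of $\widehat N(0,R;r)$ exactly when $A(R)$ misses the open positive orthant. If $\overline{A(R)}$ is convex, separation gives the required $\theta$.

Conversely, suppose that $b\in\operatorname{conv}A(R)\setminus\overline{A(R)}$. Some open simplicial cone contains $b$ and misses $A(R)$. After a linear change of coordinates, this cone is the open positive orthant. By (2), some $\theta\in\Delta_r$ is nonpositive on $A(R)$. This contradicts $\langle\theta,b\rangle>0$. □

## 3 A Multiplier Rule for Local Constraints

In this section, $X$ is a function space and $\bar x\in\Omega$.

**Definition 3.1** The set $\Omega$ is *local* at $\bar x$ if $\bar x+w+w'\in\Omega$ whenever $\bar x+w\in\Omega$, $\bar x+w'\in\Omega$, and $w,w'$ have disjoint supports.

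For instance, every constraint of the form
$$
(x(\omega),\nabla x(\omega),\dots,\nabla^sx(\omega))\in K(\omega)\quad\text{for a.e. }\omega\in D,
$$
with arbitrary sets $K(\omega)$, defines a set that is local at each of its points.

**Definition 3.2** A *variation* consists of a nonempty compact set $S\subset\mathbb R^d$ and a continuous curve $c:[0,\tau]\to X$, $\tau>0$, such that $c(0)=0$, the derivative $c'(0)$ exists, and
$$
\bar x+c(t)\in\Omega,\qquad\operatorname{supp}c(t)\subset S\qquad\text{for all }t.
$$
For an open set $U$, we denote by $T_U(\bar x,\Omega)$ the cone of the derivatives $c'(0)$ of variations with $S\subset U$.

**Theorem 3.1** *Let $\bar x$ be a local weak Pareto point of (1), and let $\Omega$ be local at $\bar x$. Then there are $\eta\in\Theta$ and a set $E\subset\mathbb R^d$ of at most $N-1$ points such that every $\omega\notin E$ has an open neighborhood $U$ with*
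$$
\langle\eta,F'w\rangle\ge0\quad\text{for all }w\in T_U(\bar x,\Omega).\tag{3}
$$

The proof requires two lemmas. The first selects variations continuously in the multiplier, while keeping their supports disjoint.

**Lemma 3.1** *Let $\Xi$ be a finite union of polytopes of dimension at most $k$. To each element $v$ of a set $\mathcal V$, assign a nonempty compact set $S_v\subset\mathbb R^d$ and a relatively open set $O_v\subset\Xi$. For $\eta\in\Xi$, put*
$$
E(\eta):=\{\omega:\text{ every neighborhood of }\omega\text{ contains some }S_v\text{ with }\eta\in O_v\}.
$$
*Suppose that every $E(\eta)$ has at least $k+1$ points. Then there are $v_1,\dots,v_J\in\mathcal V$ and a continuous map $\alpha:\Xi\to\Delta_J$ such that, for every $\eta$:*

(a) *$\eta\in O_{v_i}$ whenever $\alpha_i(\eta)>0$;*

(b) *the sets $S_{v_i}$ with $\alpha_i(\eta)>0$ are pairwise disjoint.*

*Proof* Call a tuple $(v^0,\dots,v^k)$ a *row* if the sets $S_{v^i}$ are pairwise disjoint, and call $\bigcap_iO_{v^i}$ its *domain*. Given $\delta>0$, every $\eta$ lies in the domain of a row whose sets have diameter less than $\delta$. By compactness, the domains of finitely many such rows cover $\Xi$.

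We choose finite covering families $\mathcal F_k,\mathcal F_{k-1},\dots,\mathcal F_0$ in this way and in this order. At each step, we take $\delta$ smaller than the distance between any two sets that belong to a common row chosen earlier. Then:

(∗) if $i<j$, a set occurring in $\mathcal F_i$ meets at most one set of any given row of $\mathcal F_j$.

Let $v_1,\dots,v_J$ be the entries of all these rows, with different occurrences regarded as different entries.

For a simplex $\sigma$ of a triangulation of $\Xi$, let $\operatorname{St}\sigma$ be the union of the simplices containing $\sigma$. By Lebesgue's covering lemma, we can triangulate so finely that each $\operatorname{St}\sigma$ lies in the domain of some row of each $\mathcal F_j$.

For $\dim\sigma=j$, let $W_\sigma$ be the set of entries $v$ of $\mathcal F_0,\dots,\mathcal F_j$ with $\operatorname{St}\sigma\subset O_v$. Let $I_\sigma\subset\Delta_J$ be the simplicial complex whose faces are the subsets of $W_\sigma$ with pairwise disjoint sets $S_v$. If $\sigma'$ is a face of $\sigma$, then $I_{\sigma'}\subset I_\sigma$. We construct $\alpha$ by induction on $j$, so that each $j$-simplex $\sigma$ is mapped into the $j$-skeleton of $I_\sigma$. This gives (a) and (b).

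A vertex $\sigma$ is sent to any element of the nonempty set $W_\sigma$. Now let $\dim\sigma=j\ge1$, with $\alpha$ already defined on $\partial\sigma$. Take a row $(v^0,\dots,v^k)$ of $\mathcal F_j$ whose domain contains $\operatorname{St}\sigma$. By (∗), the entries of $\mathcal F_0,\dots,\mathcal F_{j-1}$ can be partitioned into classes $G_0,\dots,G_k$ so that $S_v\cap S_{v^{i'}}=\emptyset$ whenever $v\in G_i$ and $i'\ne i$. For $\eta\in\partial\sigma$, set
$$
m_i(\eta):=\sum_{v\in G_i}\alpha_v(\eta).
$$
These $k+1$ numbers sum to one. At least one of them is zero, because $\alpha(\eta)$ has at most $j\le k$ positive entries.

For $t\in[0,1]$, assign the weights
$$
\frac{(m_i(\eta)-t)^+}{m_i(\eta)}\,\alpha_v(\eta)\ \text{ to }v\in G_i,\qquad (t-m_i(\eta))^+\ \text{ to }v^i.
$$
The first weight is understood as zero when $m_i(\eta)=0$. It is continuous, being bounded by $m_i(\eta)$. The total weight is $\sum_i|m_i(\eta)-t|$, which is positive since the $m_i(\eta)$ are not all equal. Moreover, $v^i$ has positive weight only when all members of $G_i$ have weight zero.

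After normalization, we therefore have a homotopy in $I_\sigma$ from $\alpha|_{\partial\sigma}$ to a map into the simplex spanned by the row. Hence $\alpha$ extends to a continuous map $\sigma\to I_\sigma$. It is already cellular on $\partial\sigma$. By the cellular approximation theorem [21, Theorem 4.8], the extension can be chosen with values in the $j$-skeleton. □

The second lemma is valid in any Banach space.

**Lemma 3.2** *Suppose that $x:[0,\tau]\times\Theta\to\Omega$ is continuous, $x(0,\cdot)=\bar x$, and $\langle\eta,F(x(t,\eta))\rangle<0$ for all $t\in(0,\tau]$ and $\eta\in\Theta$. Then $\bar x$ is not a local weak Pareto point of (1).*

*Proof* Fix a small $t>0$. On the compact convex set $P_1:=\{\eta\in P:\|\eta\|_1\le1\}$, define the continuous map
$$
\chi(\eta):=x\big(t\|\eta\|_1,\eta/\|\eta\|_1\big),\qquad\chi(0):=\bar x.
$$
Let $e\in\mathbb R^N$ have its first $r$ entries equal to one and the others equal to zero. For small $\varepsilon>0$, the map $G:=F\circ\chi+\varepsilon e$ satisfies $\langle\eta,G(\eta)\rangle<0$ on $\Theta$.

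By Brouwer's theorem, $\eta\mapsto\Pi_{P_1}(\eta+G(\eta))$ has a fixed point $\eta$. Thus,
$$
\langle G(\eta),\eta'-\eta\rangle\le0\quad\text{for all }\eta'\in P_1.
$$
Taking $\eta'=0$ shows that $\|\eta\|_1<1$. We may then take $\eta'=\eta+\zeta$ for any small $\zeta\in P$, and we get $G(\eta)\in P^\circ$. So $\chi(\eta)$ is feasible and improves each objective by at least $\varepsilon$. Finally, $\chi\to\bar x$ uniformly as $t\to0$. □

*Proof of Theorem 3.1* Let $\mathcal V$ be the set of variations $v=(S_v,c_v)$, and put
$$
O_v:=\{\eta\in\Theta:\langle\eta,F'c_v'(0)\rangle<0\}.
$$
If some $E(\eta)$ has at most $N-1$ points, the theorem holds with $E=E(\eta)$.

Otherwise, Lemma 3.1 applies with $\Xi=\Theta$ and $k=N-1$. For small $t\ge 0$, define
$$
x(t,\eta):=\bar x+\sum_{i=1}^Jc_{v_i}(t\alpha_i(\eta)).
$$
By (b) and locality, $x(t,\eta)\in\Omega$. Uniformly in $\eta$,
$$
\langle\eta,F(x(t,\eta))\rangle=t\sum_{i=1}^J\alpha_i(\eta)\langle\eta,F'c_{v_i}'(0)\rangle+o(t).
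$$
By (a), the sum is a negative continuous function on the compact set $\Theta$. Lemma 3.2 gives a contradiction. □

**Example 3.1** (*The bound $N-1$ is sharp*) Let $sp>d$, $r\ge2$, $m=q=0$, and
$$
\Omega:=\{x\in W_0^{s,p}(D;\mathbb R^2):x_1\ge0,\ x_2\ge0,\ x_1x_2=0\}.
$$
Take distinct points $\omega_1,\dots,\omega_{r-1}\in D$, and vectors $a^1,\dots,a^r\in\mathbb R^{r-1}$ whose convex hull contains $[-1,1]^{r-1}$. Point evaluations are continuous, so we may set
$$
f_\ell(x):=\sum_{i=1}^{r-1}\big[(a_i^\ell-1)x_1(\omega_i)-(a_i^\ell+1)x_2(\omega_i)\big].
$$
Given $x\in\Omega$, choose $\theta\in\Delta_r$ such that $\sum_\ell\theta_\ell a_i^\ell$ equals $1$ if $x_2(\omega_i)=0$, and $-1$ otherwise. Then $\langle\theta,f(x)\rangle=0$. Hence $0$ is a weak Pareto point.

On the other hand, for any $\theta\in\Delta_r$, the coefficients of $x_1(\omega_i)$ and $x_2(\omega_i)$ in $\langle\theta,f\rangle$ sum to $-2$. One of them is negative, so (3) fails in every neighborhood of $\omega_i$. Thus, $E$ must contain all $r-1$ points.

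To pass from small supports to arbitrary ones, we use partitions of unity.

**Definition 3.3** A direction $w$ is *localizable* if $\phi w\in T_U(\bar x,\Omega)$ for every cutoff $\phi$ and every nonempty open set $U\supset\operatorname{supp}\phi$. The cone of these directions is $T_0(\bar x,\Omega)$.

This cone lies in $T(\bar x,\Omega)$ and is stable under multiplication by cutoffs. For a pointwise constraint $x(\omega)\in K(\omega)$, it contains every $w$ such that $\bar x(\omega)+[0,\tau]w(\omega)\subset K(\omega)$ a.e., for some $\tau>0$.

**Corollary 3.1** *In Theorem 3.1, $\langle\eta,F'w\rangle\ge0$ for every $w\in T_0(\bar x,\Omega)$ whose support misses $E$.*

*Proof* Cover $\operatorname{supp}w$ by finitely many sets $U_i$ satisfying (3). Write $w=\sum_i\phi_iw$ with cutoffs $\phi_i$ supported in $U_i$, and add the inequalities. □

## 4 On Constraint Qualifications in Function Spaces

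We now determine when the exceptional set matters.

### 4.1 Constraint Qualifications when Points Are Negligible

**Definition 4.1** *Points are negligible* in a function space $X$ if, for every $\omega$, there are cutoffs $\phi_k$ vanishing near $\omega$ such that $\phi_kx\to x$ weakly for every $x\in X$.

For Sobolev spaces, this is the familiar fact that points have zero capacity.

**Lemma 4.1** *If $sp\le d$, points are negligible in $W_0^{s,p}(D;\mathbb R^n)$.*

*Proof* Let $\rho$ be the distance to $\omega$. For integers $j\ge1$ with $jp\le d$, Hardy's inequality gives
$$
\int_{\rho<1/2}\frac{|u|^p}{\rho^{jp}|\log\rho|^p}\le c\,\|u\|^p_{W^{j,p}(\mathbb R^d)}.\tag{4}
$$
See [22] for the critical case $jp=d$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Put $\phi_k:=\chi(-k^{-1}\log\rho)$. Then $\phi_k$ vanishes near $\omega$, equals one for $\rho\ge e^{-k}$, and satisfies $|\nabla^j\phi_k|\le c_j\rho^{-j}|\log\rho|^{-1}$ for $j\ge1$. Leibniz's rule, (4) and dominated convergence give $\phi_kx\to x$ in norm. □

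**Theorem 4.1** *Suppose that points are negligible in $X$ and that $\Omega$ is local at $\bar x$.*

(a) *If $\bar x$ is a local weak Pareto point of (1), then there is $\eta=(\theta,\lambda,\mu)\in\Theta$ with*
$$
-(F')^*\eta\in T_0(\bar x,\Omega)^\circ.\tag{5}
$$

(b) *Suppose that $\bar x$ is locally properly efficient in the sense of Geoffrion [23], and that no $\eta\in\Theta$ with $\theta=0$ satisfies (5). Then (5) holds with $\theta_\ell>0$ for all $\ell$.*

(c) *Under the Guignard-type condition*
$$
T_0(\bar x,\Omega)^\circ=\widehat N(\bar x,\Omega),\tag{6}
$$
*the set $\Omega$ is $r$-scalarizable at $\bar x$ for every $r$.*

*Proof* (a) Take $\eta$ and $E$ from Corollary 3.1, and let $\omega\in E$. If $w$ is localizable and its support misses $E\setminus\{\omega\}$, then $\langle\eta,F'(\phi_kw)\rangle\ge0$ for the cutoffs of Definition 4.1. In the limit, $\langle\eta,F'w\rangle\ge0$. In this way, we remove the points of $E$ one at a time.

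(b) Let $\kappa$ be Geoffrion's bound on the trade-offs, and put $\varepsilon:=1/(\kappa r)$. We claim that $\bar x$ is a local weak Pareto point for the objectives $f_\ell+\varepsilon\sum_jf_j$. Otherwise, the increments $\delta_\ell:=f_\ell(x)-f_\ell(\bar x)$ at some nearby feasible point satisfy $\delta_\ell+\varepsilon\sum_j\delta_j<0$ for all $\ell$. Then $a:=-\min_\ell\delta_\ell>0$ and $\max_\ell\delta_\ell<\varepsilon ra=a/\kappa$, which violates the bound. Item (a), applied to the new objectives, gives (5) with the positive weights $\theta_\ell+\varepsilon\sum_j\theta_j$, up to normalization.

(c) Given $V\in\widehat N(\bar x,\Omega;r)$, define
$$
f_\ell(x):=-\langle v_\ell,x-\bar x\rangle+\big(\min_j\langle v_j,x-\bar x\rangle\big)^+.
$$
The last term is $o(\|x-\bar x\|)$ on $\Omega$, and $\max_\ell f_\ell\ge0$. Thus, (a) applies with $m=q=0$, and (6) gives $V\theta\in\widehat N(\bar x,\Omega)$. □

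When $m=q=0$, the assumption on multipliers in (b) is automatic. Condition (6) involves neither the objectives nor their number. It cannot be omitted.

**Example 4.1** (*Locality alone does not imply (2)*) Let $D$ be a ball and $p\le d$. By extension, points are negligible in $X=W^{1,p}(D;\mathbb R^2)$. Let $\Omega$ consist of the functions with values in $\{0\}\cup\{e_i/k:i=1,2,\ k\ge1\}$. These functions are constant. The functionals $v_i(x):=\int_Dx_i$ form an element of $\widehat N(0,\Omega;2)$, but no convex combination of them is a regular normal.

Since Theorem 4.1 allows equality constraints, it gives an exact convexity theorem, with no closure involved.

**Theorem 4.2** *Suppose that points are negligible in $X$. Let $R\subset X$ be a cone that is local at $0$ and stable under multiplication by cutoffs. Then $A(R)$ is convex for every bounded linear map $A$ from $X$ to a finite-dimensional space.*

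*Proof* Let $w_1,w_2\in R$ and $b:=Aw_1+Aw_2\neq0$. We must show that $b\in A(R)$.

Let $R_0\subset R$ consist of the finite sums of elements $t\phi w_i$ with pairwise disjoint supports, where $t\ge0$, $\phi$ is a cutoff and $i\in\{1,2\}$. The support of such a sum is the union of the supports of its terms. Hence $R_0$ is a cone that is local at $0$, and $R_0\subset T_0(0,R_0)$. Put $Y:=\operatorname{span}A(R_0)$, and consider
$$
\text{minimize }-\langle b,Aw\rangle\quad\text{subject to}\quad\Pi_{Y\cap b^\perp}Aw=0,\quad w\in R_0.
$$

Suppose that $0$ is a minimizer. By Theorem 4.1(a), there is a nonzero vector $\zeta=-\theta b+\lambda$, with $\theta\ge0$ and $\lambda\in Y\cap b^\perp$, that is nonnegative on $A(R_0)$. For every cutoff $\phi$,
$$
0\ge\langle\zeta,b\rangle=\sum_{i=1}^2\big(\langle\zeta,A(\phi w_i)\rangle+\langle\zeta,A((1-\phi)w_i)\rangle\big).
$$
All four terms are nonnegative, so they vanish. Then $\zeta\perp Y$, a contradiction.

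Therefore, some feasible $w$ has a negative objective value. This means that $Aw$ is a positive multiple of $b$. □

### 4.2 The Weakest Constraint Qualification for Conic Pointwise Constraints

Given a closed cone $K\subset\mathbb R^n$, let
$$
\Omega_K:=\{x\in W_0^{s,p}(D;\mathbb R^n):x(\omega)\in K\text{ a.e.}\}.
$$

**Theorem 4.3** *The following statements hold.*

(a) *If $sp\le d$, every image of $\Omega_K$ under a bounded linear map of finite rank is convex, and $\Omega_K$ is $r$-scalarizable at $0$ for every $r$.*

(b) *If $sp>d$ and $\Omega_K$ is $r$-scalarizable at $0$, then so is $K$.*

(c) *If $s=1$ and $p>d$, then $\Omega_K$ is $r$-scalarizable at $0$ if and only if $K$ is.*

For $s\ge1$, the set $\Omega_K$ is weakly sequentially closed. Thus, for nonconvex $K$, item (a) cannot be obtained by approximating convex combinations with weakly convergent sequences. Item (c) says that, when points are not negligible, general distributions detect a gap for no smaller $r$ than evaluations at a single point do. It rests on the following lemma.

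**Lemma 4.2** *Let $C\subset\mathbb R^n$ be a closed convex cone, and let $A:W_0^{1,p}(D;\mathbb R^n)\to\mathbb R^r$ be bounded and linear. Let $\mathcal S$ be the set of finite sums $\sum_i\phi_il_i$, where $l_i\in C$ and the functions $0\le\phi_i\in C_c^\infty(D)$ have pairwise disjoint supports. Then $Aw\in\overline{A(\mathcal S)}$ for every $C$-valued $w\in W_0^{1,p}(D;\mathbb R^n)$.*

*Proof* We may assume that $C$ contains a basis of $\mathbb R^n$, which we fix. If $w_k\in C_c^\infty(D;\mathbb R^n)$ converges to $w$, then $\Pi_C\circ w_k\to w$ weakly. By mollifying these functions, we reduce to the case $w\in C_c^\infty(D;C)$.

For $\eta\in\mathbb R^r$ and a basis vector $l$, consider the distribution
$$
\Lambda_{\eta,l}(\phi):=\langle\eta,A(\phi l)\rangle.
$$
Let $W(\eta)$ be the complement in $D$ of the largest open set on which all the $\Lambda_{\eta,l}$ are Radon measures. The set
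$$
Z:=\{\eta:W(\eta)\text{ is at most countable}\}
$$
is a subspace. The union $W$ of the sets $W(\eta)$, $\eta\in Z$, equals their union over a basis of $Z$. So $W$ is at most countable and relatively closed in $D$. There is a nonnegative Radon measure $\nu$ on $D\setminus W$ such that
$$
|\Pi_ZAx|\le\int|x|\,d\nu\quad\text{for }x\in C_c^\infty(D\setminus W;\mathbb R^n).\tag{7}
$$

*Step 1: Components in $Z^\perp$ can be corrected near finitely many points.* We choose distinct points $\omega_1,\dots,\omega_J\in D\setminus W$, none of them an atom of $\nu$, and basis vectors $l_1,\dots,l_J$, such that
$$
Z=\{\eta:\Lambda_{\eta,l_j}\text{ is a measure near }\omega_j\text{ for every }j\}.\tag{8}
$$
This can be done inductively. The right-hand side is always a subspace containing $Z$. If it contains some $\eta\notin Z$, then $W(\eta)$ is uncountable, and we can add a pair $(\omega_j,l_j)$ that excludes $\eta$ and lowers the dimension.

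Let $U_j\subset D$ be any disjoint open neighborhoods of the points $\omega_j$. Nonnegative distributions are measures. Hence, by (8), the polar of the convex cone
$$
\Big\{\sum_jA(\psi_jl_j):0\le\psi_j\in C_c^\infty(U_j)\Big\}
$$
lies in $Z$, and the closure of this cone contains $Z^\perp$. It therefore suffices to find $x\in\mathcal S$ that vanishes near all $\omega_j$ and makes $|\Pi_ZA(x-w)|$ arbitrarily small.

*Step 2: We may assume that $w$ is locally constant near $W$.* Let $D'\subset D$ be a compact neighborhood of $\operatorname{supp}w$, and put $W':=W\cap D'$. The coordinates of the points of $W'$ form a compact null set $Y\subset\mathbb R$. Choose smooth functions $\sigma_k:\mathbb R\to\mathbb R$ with
$$
\sigma_k(0)=0,\qquad0\le\sigma_k'\le1,\qquad\sigma_k'=0\text{ near }Y,\qquad\int_{\mathbb R}(1-\sigma_k')\le1/k.
$$
The functions $w_k(t_1,\dots,t_d):=w(\sigma_k(t_1),\dots,\sigma_k(t_d))$ are smooth, $C$-valued and uniformly Lipschitz. They converge uniformly to $w$ and are supported in $\operatorname{int}D'$ for large $k$. Hence $Aw_k\to Aw$.

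Replacing $w$ by $w_k$, we may assume that $\nabla w=0$ within distance $2\rho$ of $W'$, for some $\rho>0$. Let $D''$ be the set of points of $D'$ at distance at least $\rho$ from $W'$. It is a compact subset of $D\setminus W$, so $\nu(D'')<\infty$.

*Step 3: Cutting $w$ into pieces.* Take a grid of open cubes of diameter $\delta<\rho$. Let $\delta$ be so small that the cubes $Q_i$ meeting $\operatorname{supp}w$ have their closures in $D'$. Position the grid so that its hyperplanes miss $W$ and are $\nu$-null. This excludes only countably many translations in each coordinate.

Let $\Gamma$ consist of the points $\omega_j$ and the part of these hyperplanes in $D'$. It is a compact $\nu$-null subset of $D\setminus W$. Choose a cutoff $\psi$ vanishing near $\Gamma$, such that $\operatorname{supp}(1-\psi)$ is a compact subset of $D\setminus W$ of $\nu$-measure less than $\delta$.

Let $\hat w$ equal, on each $Q_i$, the value of $w$ at the center of $Q_i$, and let it vanish elsewhere. Then $x:=\psi\hat w$ belongs to $\mathcal S$ and vanishes near each $\omega_j$. We have
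$$
x-w=\psi(\hat w-w)-(1-\psi)w.
$$
The first term is smooth and supported in $D''$, since $w$ is constant on each cube that comes within distance $\rho$ of $W'$. By (7),
$$
|\Pi_ZA(x-w)|\le\delta\big(\|\nabla w\|_\infty\,\nu(D'')+\|w\|_\infty\big).
$$
Since $\delta$ is arbitrarily small, the proof is complete. □

*Proof of Theorem 4.3* Item (a) follows from Lemma 4.1, Theorem 4.2 and Lemma 2.1. If $sp>d$, evaluation at a point of $D$ is continuous and maps $\Omega_K$ onto $K$. Thus, (b) follows from Lemma 2.1.

For (c), let $K$ be $r$-scalarizable at $0$. Fix a bounded linear map $A$ into $\mathbb R^r$, and put $C:=\overline{\operatorname{conv}}\,K$. By Lemma 4.2, every point of $\operatorname{conv}A(\Omega_K)$ is approximated by points $\sum_iA(\phi_il_i)$, with $l_i\in C$ and disjointly supported $\phi_i\ge0$.

Apply Lemma 2.1 to $K$ and to each linear map $l\mapsto A(\phi_il)$. We obtain $k_i\in K$ with $A(\phi_ik_i)$ arbitrarily close to $A(\phi_il_i)$. Since $\sum_i\phi_ik_i\in\Omega_K$, the set $\overline{A(\Omega_K)}$ is convex. □

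**Example 4.2** (*Every threshold occurs*) Let $K$ be the set of vectors with at most $\kappa$ nonzero entries, where $1\le\kappa<n$. A matrix of rank at most $\kappa$ maps $K$ onto its range, while the projection of $K$ onto $\kappa+1$ coordinates is closed and nonconvex. Thus, in $W_0^{1,p}$ with $p>d$, the set $\Omega_K$ is $r$-scalarizable at $0$ exactly when $r\le\kappa$. For $p\le d$, there is no restriction on $r$.

### 4.3 Complementarity, Switching and Cardinality Constraints

We next verify (6) at every feasible point for a standard class of constraints. Let $I_+\subset\{1,\dots,n\}$, let $\mathcal I$ be a family of nonempty subsets of $\{1,\dots,n\}$, and set
$$
\Omega:=\Big\{x\in W_0^{1,p}(D;\mathbb R^n):\ x_i\ge0\ (i\in I_+),\ \ \prod_{i\in I}x_i=0\ (I\in\mathcal I)\ \text{ a.e.}\Big\}.\tag{9}
$$
Given $\bar x\in\Omega$, let $D_i$ be the set on which $\prod_{j\in I\setminus\{i\}}\bar x_j\neq0$ for some $I\in\mathcal I$ containing $i$. Let $W_+$ be the nonnegative cone of $W_0^{1,p}(D)$. The linearized cone is
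$$
L(\bar x,\Omega):=\{w:\ w_i=0\text{ a.e. on }D_i\text{ for all }i,\ \ w_i\in T(\bar x_i,W_+)\text{ for }i\in I_+\}.
$$

**Theorem 4.4** *For the set (9), we have $T_0(\bar x,\Omega)^\circ=\widehat N(\bar x,\Omega)=L(\bar x,\Omega)^\circ$ at every $\bar x\in\Omega$. If $\bar x$ is a local weak Pareto point of (1), then there is $\eta\in\Theta$ such that $\langle\eta,F'w\rangle\ge0$:*

(a) *for all $w\in L(\bar x,\Omega)$, if $p\le d$;*

(b) *for all $w\in L(\bar x,\Omega)$ vanishing on a fixed set $E$ of at most $N-1$ points, if $p>d$.*

*Proof* We omit the arguments $(\bar x,\Omega)$. Clearly, $\widehat N\subset T_0^\circ$.

To prove $L^\circ\subset\widehat N$, let $x^k\to\bar x$ in $\Omega\setminus\{\bar x\}$. Along a subsequence, $(x^k-\bar x)/\|x^k-\bar x\|$ converges to some $w$ weakly and, by Rellich's theorem, a.e. At a.e. point of $D_i$, we have $x_i^k=\bar x_i=0$ for large $k$, and so $w_i=0$. The cones $T(\bar x_i,W_+)$ are weakly closed and contain the difference quotients. Hence $w\in L$, which proves the inclusion.

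To prove $T_0^\circ\subset L^\circ$, it suffices to approximate each $ze_i\in L$ by localizable directions. If $i\notin I_+$, then $ze_i$ is itself localizable. If $i\in I_+$, write $z=\lim z_k$ with $z_k\ge-c_k\bar x_i$ and $c_k>0$, and put
$$
\tilde z_k:=z^+-\min\{z^-,z_k^-\}.
$$
Lattice operations are continuous in $W_0^{1,p}(D)$, so $\tilde z_k\to z$. Moreover, $\tilde z_k\ge-c_k\bar x_i$, and $\tilde z_k$ vanishes wherever $z$ does. Thus, $\tilde z_ke_i$ is localizable.

Item (a) now follows from Theorem 4.1. For (b), take $\eta$ and $E$ from Corollary 3.1, and suppose that $z$ vanishes on $E$. Then so do its approximations $\tilde z$ above. The truncations $\operatorname{sign}(\tilde z)(|\tilde z|-\varepsilon)^+e_i$ are localizable and converge to $\tilde ze_i$ as $\varepsilon\downarrow0$. By continuity, their supports miss $E$. Corollary 3.1 completes the proof. □

For complementarity constraints with $m=q=0$, item (a) is strong stationarity of a weighted sum of the objectives. It holds although Abadie's CQ can fail: at $\bar x=0$, the tangent cone is the nonconvex set $\Omega$ itself. Item (b) is sharp by Example 3.1.

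### 4.4 Variational Inequality Constraints

The method also applies when locality appears only after a change of variables. Let $H$ be a function space that is a Hilbert space. Let $C\subset H$ be nonempty, closed and convex, with
$$
\phi y+(1-\phi)y'\in C\quad\text{for all }y,y'\in C\text{ and all cutoffs }\phi.\tag{10}
$$
This covers pointwise convex constraints on vector-valued Sobolev functions of any order.

Let $\mathcal A:H\to H^*$ be bounded, linear and coercive. Let $\mathcal U$ be a Banach space, and let $\mathcal B:\mathcal U\to H^*$ be bounded and linear with dense range. We consider (1) with
$$
\Omega:=\{(y,u)\in C\times\mathcal U:\ \mathcal Bu-\mathcal Ay\in\widehat N(y,C)\}.\tag{11}
$$
We write $\bar x=(\bar y,\bar u)$, $F'=(F_y,F_u)$ and $\bar\xi:=\mathcal B\bar u-\mathcal A\bar y$.

**Theorem 4.5** *Under these assumptions, let $\bar x$ be a local weak Pareto point. Then there are $\eta\in\Theta$, $\pi\in H$ and a set $E$ of at most $N-1$ points such that $F_u^*\eta+\mathcal B^*\pi=0$ and*
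$$
\begin{aligned}
\langle\mathcal A^*\pi-F_y^*\eta,z\rangle&\le0&&\text{if }\ \bar y+z\in C,\ \langle\bar\xi,z\rangle=0,\ \operatorname{supp}z\cap E=\emptyset,\\
\langle\zeta,\pi\rangle&\le0&&\text{if }\ \bar\xi+\zeta\in\widehat N(\bar y,C),\ \operatorname{supp}\zeta\cap E=\emptyset.
\end{aligned}\tag{12}
$$
*If points are negligible in $H$, one can take $E=\emptyset$.*

For polyhedric $C$ and $E=\emptyset$, this is the strong stationarity system of [8] for the Lagrangian $\langle\eta,F\rangle$. The proof combines the density argument of [8] with Lemma 3.1. The extra regularity of $F_u^*\eta$ is of the kind observed in [12].

*Proof* Let $\mathcal G\subset H\times H^*$ be the graph of $\widehat N(\cdot,C)$. By (10),
$$
(y,\xi)\in\mathcal G\ \Longrightarrow\ (y,\phi\xi)\in\mathcal G\quad\text{for every cutoff }\phi.\tag{13}
$$

First, $\mathcal G$ is local at $(\bar y,\bar\xi)$. Indeed, let $(y_i,\xi_i)=(\bar y,\bar\xi)+w_i\in\mathcal G$, $i=1,2$, where $w_1,w_2$ have disjoint supports. Take a cutoff $\phi_1$ equal to one near $\operatorname{supp}w_1$ and to zero near $\operatorname{supp}w_2$, and put $\phi_2:=1-\phi_1$. The point $(y,\xi):=(\bar y,\bar\xi)+w_1+w_2$ equals $\sum_i\phi_i(y_i,\xi_i)$, so $y\in C$. Since $\phi_iy=\phi_iy_i$, (13) gives
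$$
\langle\xi,y'-y\rangle=\sum_i\langle\phi_i\xi_i,y'-y_i\rangle\le0\quad\text{for }y'\in C.
$$

Let $R$ be the set of pairs $(z,0)$ and $(0,\zeta)$ as in (12), without the conditions on supports. Then $(\bar y,\bar\xi)+R\subset\mathcal G$. The set $R$ is stable under cutoffs. For $z$, the numbers $\langle\bar\xi,\phi z\rangle$ and $\langle\bar\xi,(1-\phi)z\rangle$ are nonpositive and sum to zero. For $\zeta$, we apply (13) to $\bar\xi+\phi\zeta=(1-\phi)\bar\xi+\phi(\bar\xi+\zeta)$.

Put $Z:=\{\eta\in\mathbb R^N:F_u^*\eta\in\mathcal B^*H\}$. Since $\mathcal B^*$ is injective, the equation $F_u^*\eta+\mathcal B^*\pi_\eta=0$ defines a linear map $\eta\mapsto\pi_\eta$ on $Z$. For $\eta\in Z$, set
$$
\ell_\eta(z,\zeta):=\langle\eta,F_yz\rangle-\langle\mathcal Az+\zeta,\pi_\eta\rangle.
$$
System (12) says that $\ell_\eta\ge0$ on the elements of $R$ whose supports miss $E$.

Suppose that the first assertion is false. Use Lemma 3.1 with $\Xi:=\Theta\cap Z$, $\mathcal V:=R\setminus\{0\}$, $S_w:=\operatorname{supp}w$ and $O_w:=\{\eta\in\Xi:\ell_\eta(w)<0\}$. Every $E(\eta)$ has at least $N$ points, since otherwise a partition of unity would give (12).

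The lemma and locality yield a continuous map $w=(z,\zeta)$ on $\Xi$, with values in a finite-dimensional space, such that $\ell_\eta(w(\eta))<0$ and
$$
(\bar y,\bar\xi)+tw(\eta)\in\mathcal G\quad\text{for }0\le t\le\tau,\tag{14}
$$
with $\tau=1$. Extend $w$ to $P\cap Z$ by positive homogeneity, and then to $\Theta$ by composing with $\Pi_{P\cap Z}$. If $\Xi$ is empty, take $w=0$. Now (14) holds on $\Theta$ for some $\tau>0$.

Put $e(\eta):=\mathcal Az(\eta)+\zeta(\eta)$. Define $b_0(\eta)\in Z$ by $\langle\eta',b_0(\eta)\rangle=-\langle e(\eta),\pi_{\eta'}\rangle$ for all $\eta'\in Z$. The continuous function $\langle\eta,F_yz(\eta)+b_0(\eta)\rangle$ is negative on $\Theta\cap Z$. Hence, for large $\kappa$, the map $b(\eta):=b_0(\eta)-\kappa\Pi_{Z^\perp}\eta$ satisfies
$$
\langle\eta,F_yz(\eta)+b(\eta)\rangle\le-\gamma\quad\text{on }\Theta,\text{ for some }\gamma>0.\tag{15}
$$

The annihilator of the subspace $\{(\mathcal Bu,F_uu):u\in\mathcal U\}$ is $\{(\pi_{\eta'},\eta'):\eta'\in Z\}$. So the pairs $(e(\eta),b(\eta))$ lie in the closure of this subspace. They span a finite-dimensional space. Approximating a basis of it, we obtain for each $\varepsilon>0$ a continuous map $u:\Theta\to\mathcal U$ with
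$$
\|\mathcal Bu(\eta)-e(\eta)\|+|F_uu(\eta)-b(\eta)|\le\varepsilon.
$$

The solution map $\Sigma:=(\mathcal A+\widehat N(\cdot,C))^{-1}:H^*\to H$ is single-valued and Lipschitz [24, Theorem II.2.1]. By (14), $\Sigma(\mathcal B\bar u+te(\eta))=\bar y+tz(\eta)$. Define
$$
x(t,\eta):=\big(\Sigma(\mathcal B\bar u+t\mathcal Bu(\eta)),\ \bar u+tu(\eta)\big)\in\Omega.
$$
By (15), uniformly in $\eta$,
$$
\langle\eta,F(x(t,\eta))\rangle\le t(-\gamma+c\varepsilon)+o(t),
$$
where $c$ does not depend on $\varepsilon$. For small $\varepsilon$, Lemma 3.2 contradicts the optimality of $\bar x$.

Finally, if points are negligible in $H$, the same cutoffs work in $H\times H^*$ by duality. The points of $E$ are then removed as in Theorem 4.1(a). □

## 5 Conclusions

For local constraints, passing from one objective to $N$ objectives and scalar constraints affects the local multiplier rule at no more than $N-1$ points. When points are negligible and the localizable directions determine the regular normal cone, there is no gap at all. The multiobjective normal cone of Haeser and Ramos is then given by (2), even where Abadie's CQ fails. For conic pointwise constraints in $W_0^{1,p}$, we determined the gap at the origin for every $r$ and every $1<p<\infty$.

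We have not characterized the gap for $s\ge2$ and $sp>d$. Theorem 3.1 applies there, but derivatives at a point may enter an exact criterion. Other subjects for further study are problems with infinitely many objectives, and sequential optimality conditions that retain the bound on the exceptional set.

## References

1. Jahn, J.: Vector Optimization: Theory, Applications, and Extensions. Springer, Berlin (2011)
2. Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. **20**, 164–172 (1971)
3. Wang, S.Y., Yang, F.M.: A gap between multiobjective optimization and scalar optimization. J. Optim. Theory Appl. **68**, 389–391 (1991)
4. Aghezzaf, B., Hachimi, M.: On a gap between multiobjective optimization and scalar optimization. J. Optim. Theory Appl. **109**, 431–435 (2001)
5. Haeser, G., Ramos, A.: Constraint qualifications for Karush–Kuhn–Tucker conditions in multiobjective optimization. J. Optim. Theory Appl. **187**, 469–487 (2020)
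6. Stein, O., Volk, M.: Generalized polarity and weakest constraint qualifications in multiobjective optimization. J. Optim. Theory Appl. (2023). https://doi.org/10.1007/s10957-023-02256-7
7. Clason, C., Deng, Y., Mehlitz, P., Prüfert, U.: Optimal control problems with control complementarity constraints: existence results, optimality conditions, and a penalty method. Optim. Methods Softw. **35**, 142–170 (2020)
8. Mignot, F.: Contrôle dans les inéquations variationnelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
9. Wachsmuth, G.: Mathematical programs with complementarity constraints in Banach spaces. J. Optim. Theory Appl. **166**, 480–507 (2015)
10. Harder, F., Wachsmuth, G.: The limiting normal cone of a complementarity set in Sobolev spaces. Optimization **67**, 1579–1603 (2018)
11. Lyapunov, A.A.: Sur les fonctions-vecteurs complètement additives. Izv. Akad. Nauk SSSR Ser. Mat. **4**, 465–478 (1940)
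12. Christof, C., Müller, G.: Multiobjective optimal control of a non-smooth semilinear elliptic partial differential equation. ESAIM Control Optim. Calc. Var. **27**, S13 (2021)
13. Neitzel, I., Wachsmuth, G.: First-order conditions for the optimal control of the obstacle problem with state constraints. arXiv:2012.15324
14. Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica **37**, 25–38 (1969)
15. Bárány, I.: A generalization of Carathéodory's theorem. Discrete Math. **40**, 141–152 (1982)
16. Kalai, G., Meshulam, R.: A topological colorful Helly theorem. Adv. Math. **191**, 305–311 (2005)
17. Michael, E.: Continuous selections II. Ann. Math. **64**, 562–580 (1956)
18. Aharoni, R., Haxell, P.: Hall's theorem for hypergraphs. J. Graph Theory **35**, 83–88 (2000)
19. Halkin, H.: Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control **12**, 229–236 (1974)
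20. Barov, S., Cobb, J., Dijkstra, J.J.: On closed sets with convex projections. J. Lond. Math. Soc. **65**, 154–166 (2002)
21. Hatcher, A.: Algebraic Topology. Cambridge University Press, Cambridge (2002)
22. Edmunds, D.E., Triebel, H.: Sharp Sobolev embeddings and related Hardy inequalities: the critical case. Math. Nachr. **207**, 79–92 (1999)
23. Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. **22**, 618–630 (1968)
24. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
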